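# A hyperdegree threshold for multistability in nonlinear higher-order public goods games under weak selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Well-mixed public goods games that combine synergy and discounting in groups of two sizes display five phases and at most two interior fixed points. Here, we ask which hypergraphs can produce more. We consider pairwise comparison under weak selection on large expanding hypergraphs of bounded hyperdegree, with any number of interaction orders. We prove that no new phase appears if, within each nonlinear group of five or more players, hyperdegrees differ by a factor of at most $\max(\delta,1/\delta)$, where $\delta$ is the nonlinearity of that group. This covers all regular hypergraphs in our class, and all those whose groups have at most four players. When pairs may be repeated, the factor is optimal: any larger one allows arbitrarily many stable coexistence states, using linear pairwise games and a single sufficiently large group size. In the same setting, the maximum number of interior fixed points for groups of at most $L\ge4$ players is exactly $2\lfloor (L-1)/2\rfloor$. Without repeated hyperedges, the number of stable states is still unbounded for $\delta$ close to but different from one, if several large group sizes are allowed.

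## I. Introduction

Cooperation often takes place in groups where the value of a contribution depends on how many others contribute. This nonlinearity can stabilize the coexistence of cooperators and defectors, or make the outcome depend on the initial condition. The possible outcomes are organized by the interior fixed points of the evolutionary dynamics. A general $\ell$-player game in a well-mixed population can have $\ell-1$ of them [1], but the shape of the payoffs often permits far fewer [2].

The public goods game (PGG) with synergy or discounting is a prominent example. Hauert *et al.* showed that it has at most one interior fixed point [3]. Zhu *et al.* found a second one when groups are randomly synergistic or discounting [4]. Recently, Llabrés *et al.* let two group sizes coexist, each with its own nonlinearity, and proved that the well-mixed dynamics has at most two interior fixed points [5]. Their diagrams contain five phases: defection (D), cooperation (C), active coexistence (ACT), and the bistable phases C+D and C+ACT. In their simulations, random regular hypergraphs stay close to this picture, whereas scale-free hypergraphs can display two interior stationary branches.

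Several analytical approaches address structured populations. For homogeneous populations and small mutations of a mixed strategy, Peña *et al.* showed that relatedness only rescales the cost of a good shared by the whole group [6]. Pair approximations have been developed for multiplayer games on regular graphs [4,7] and extended to regular hypergraphs [8]. Sheng *et al.* obtained exact weak-selection fixation probabilities on arbitrary hypergraphs, in terms of a linear system to be solved for each structure [9]. To our knowledge, however, it has not been asked which structures preserve the five phases, or how many coexistence states structure alone can create for a fixed game.

In this work we answer these questions under weak selection. The relevant structural quantity turns out to be the ratio of hyperdegrees within a group. Section II defines the model. Section III presents the limiting dynamics and the identity on which our convexity result rests. Section IV contains the main results, and Sec. V discusses their scope. The longer proofs are in the appendices.

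## II. The model: Nonlinear public goods games on large hypergraphs

We use the model of Ref. [5], with hyperedges of any sizes between $2$ and $L$. A hyperedge may be repeated, in which case every copy counts. Player $x$ has total hyperdegree $k_x\ge1$ and strategy $s_x=1$ (cooperation) or $s_x=0$ (defection). Each order $\ell$ has a nonlinearity $\delta_\ell>0$. In units of the cost, the accumulated payoff is

$$
\pi_x=\sum_{e\ni x}\Big(\frac{r}{|e|}\beta_{|e|}(n_e)-s_x\Big),\qquad \beta_\ell(n)=\sum_{i=0}^{n-1}\delta_\ell^{\,i},\tag{1}
$$

where $r>0$ is the benefit-to-cost ratio and $n_e$ is the number of cooperators in $e$. When the order is clear, we write $\delta$ and $\beta$.

Each player becomes focal at rate $2$. A focal player $x$ chooses a model $y\ne x$ with probability

$$
p(x,y)=\frac1{k_x}\sum_{e\ni x,y}\frac1{|e|-1},
$$

and copies it with probability $1/(1+e^{-w(\pi_y-\pi_x)})$. Note that $k_xp(x,y)$ is symmetric.

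By a *population* we mean a sequence of hypergraphs on $N\to\infty$ nodes with three properties:

- Hyperdegrees and orders are bounded.
- The random walk $p$ has a spectral gap of at least some $\gamma>0$.
- For each radius, the distribution of the neighborhood of a uniformly chosen hyperedge converges.

Given the first property, the third always holds along a subsequence. Hyperedges may overlap arbitrarily, and no tree-like structure is assumed. Random regular hypergraphs with at least three pairs per node are examples, since their pairs already form an expander [10].

We write $\langle\cdot\rangle$ for the expectation over the chosen hyperedge in the limiting hypergraph, divided by the mean hyperedge size.

## III. Weak-selection evolutionary dynamics

### A. Replicator equation on a hypergraph

At $w=0$ the dynamics is a voter model, for which we recall a standard construction [11]. Start a rate-one random walk with kernel $p$ from every node of the limiting hypergraph, and merge walks when they meet. Write $x\sim y$ if the walks from $x$ and $y$ eventually merge. Letting each equivalence class cooperate independently with probability $\rho$ gives a stationary distribution $\nu_\rho$.

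Fix a hyperedge $e$, a member $x$, and a node $y\not\sim x$. Let $m_x\ge1$ and $m_y\ge0$ count the members of $e$ in the classes of $x$ and $y$. Let $m_1,m_2,\dots$ be the nonzero counts for the other classes, and let $n'$ be the number of cooperators among these remaining members. Given the classes, the mean of $\delta^{n'}$ is

$$
Q(\rho)=\prod_i\big[1+(\delta^{m_i}-1)\rho\big].\tag{2}
$$

The factors are positive on $[0,1]$ and their slopes share a sign. Hence *every even derivative of $Q$ is nonnegative on $[0,1]$*.

We abbreviate

$$
M_e[f]=\sum_{x\in e}\sum_y p(x,y)\,\mathbb E\big[f\,\mathbf 1_{x\not\sim y}\big],
$$

where the expectation is over the classes, whose law does not depend on $\rho$ or $\delta$. Define

$$
g_e(\rho)=M_e\big[k_x\big(\beta(m_x)-\beta(m_y)\big)Q(\rho)\big],\qquad h_e=M_e[k_x],\tag{3}
$$

$$
F(\rho)=\Big\langle \frac r{|e|}\,g_e(\rho)-h_e\Big\rangle.\tag{4}
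$$

The function $F$ is a polynomial of degree at most $L-1$. Adding the cases $(s_x,s_y)=(1,0)$ and $(0,1)$, and using $\beta(n'+m)=\beta(n')+\delta^{n'}\beta(m)$, gives

$$
\rho(1-\rho)\,g_e(\rho)=\sum_{x\in e}k_x\sum_y p(x,y)\,\mathbb E_{\nu_\rho}\big[(s_x-s_y)\beta(n_e)\big].\tag{5}
$$

Replacing $\beta(n_e)$ by $s_x$ on the right gives $\rho(1-\rho)h_e$.

**Proposition.** *Consider a population with $w\to0$ and $Nw\to\infty$. Suppose that $R=\sum_xk_xs_x/\sum_xk_x$ converges to $\rho(0)$ at time zero. Then $R(t/w)$ converges in probability, uniformly for bounded $t$, to the solution of*

$$
\frac{d\rho}{dt}=\rho(1-\rho)F(\rho).\tag{6}
$$

*For each $t>0$, the unweighted fraction of cooperators has the same limit.*

This is the averaging principle for voter model perturbations of Cox, Durrett, and Perkins [12]; see also Refs. [13,14]. Appendix A proves the version needed here. From now on, an interior fixed point is a zero of $F$ in $(0,1)$.

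The well-mixed equation corresponds to $m_x=1$, $m_y=0$ and $Q=[1+(\delta-1)\rho]^{\ell-1}$. Its $F$ is convex, so the bound of two in Ref. [5] extends at once to any number of orders. On a hypergraph, the difficulty is that terms with $m_y>m_x$ enter Eq. (3) with a negative sign.

### B. A balance identity and regular hypergraphs

The negative terms are controlled by the following identity, valid for each hyperedge separately:

$$
M_e\big[\big(\beta(m_x-1)-\beta(m_y)\big)Q(\rho)\big]=0.\tag{7}
$$

To prove it, we use that the mean of $\beta(n_e)$ is constant in time under $\nu_\rho$. When a defector $x$ copies a cooperator $y$, this quantity increases by $\delta^{m_y+n'}$. When a cooperator $x$ copies a defector $y$, it decreases by $\delta^{m_x-1+n'}$. Therefore

$$
\rho(1-\rho)\,M_e\big[(\delta^{m_y}-\delta^{m_x-1})Q\big]=0.
$$

Dividing by $\rho(1-\rho)(1-\delta)$ gives Eq. (7), and the excluded values follow by continuity. For pairs, this is a coalescence identity of the kind used in Ref. [12].

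Suppose that all members of $e$ have total hyperdegree $k$. Subtracting $k$ times Eq. (7) from Eq. (3) yields

$$
g_e(\rho)=k\,M_e\big[\delta^{m_x-1}Q(\rho)\big],\tag{8}
$$

in which every term is positive. On a regular hypergraph, $F$ is therefore convex, and it is monotonic if all orders are synergistic or all are discounting. Crossed nonlinearities thus remain necessary for C+ACT. Under weak selection, this accounts for the qualitative agreement between regular and well-mixed populations observed in Ref. [5], although the transition lines may shift.

## IV. Heterogeneous populations

We measure the heterogeneity of a group by

$$
\kappa(e)=\frac{\max_{x\in e}k_x}{\min_{x\in e}k_x}.
$$

The upper bounds below are proved in Appendix B, and the constructions are given in Appendix C.

### A. Persistence of the five phases

**Theorem 1.** *Suppose that every hyperedge of a population with order $\ell\ge5$ and $\delta_\ell\ne1$ satisfies*

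$$
\kappa(e)\le\frac{\beta_\ell(\ell-2)}{\delta_\ell\,\beta_\ell(\ell-4)}.\tag{9}
$$

*This holds in particular if $\kappa(e)\le\max(\delta_\ell,1/\delta_\ell)$. Then $F$ is convex on $[0,1]$ for every $r$. Unless $F\equiv0$, there are at most two interior fixed points, and at most one is stable.*

Apart from a saddle-node tangency, a nonzero convex $F$ has one of five sign patterns on $(0,1)$:

| Signs of $F$ | $-$ | $+$ | $+\,-$ | $-\,+$ | $+\,-\,+$ |
|---|---|---|---|---|---|
| Phase | D | C | ACT | C+D | C+ACT |

These are exactly the phases of Ref. [5]. In particular, full defection and an active state cannot both be stable. Since groups of two, three, or four players are unconstrained, no bounded hyperdegree distribution, inter-order correlation, or overlap can add a phase to a population with these orders.

### B. Multistability above the threshold

Once the hyperdegree ratio exceeds $\max(\delta,1/\delta)$, large groups remove all restrictions on the shape of $F$.

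**Theorem 2.** *Let $\delta\neq1$, let $a\ge1$ and $q\ge0$ be integers, and suppose that*

$$
\kappa>\frac{\beta(a+1)^2}{\delta\,\beta(a)^2},\qquad \ell\ge q+2a+1.\tag{10}
$$

*Let $P$ be any real polynomial of degree at most $q$, and let $\varepsilon>0$. There is a population consisting of repeated pairs with $\delta_2=1$ and of $\ell$-hyperedges with $\delta_\ell=\delta$ and $\kappa(e)\le\kappa$, together with $r,C>0$, such that every coefficient of $CF-P$ is smaller than $\varepsilon$ in absolute value.*

As $a\to\infty$, the bound on $\kappa$ in Eq. (10) decreases to $\max(\delta,1/\delta)$. Simple zeros persist under small perturbations. For linear pairs, possibly repeated, mixed with one nonlinear order, we therefore obtain two regimes:

- **Ratio bound $\kappa\le\max(\delta,1/\delta)$:** There is at most one stable interior state, whatever the group size.
- **Ratio bound $\kappa>\max(\delta,1/\delta)$:** For large enough groups, there can be any number of stable interior states, arbitrarily close to prescribed densities.

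The same game has at most one interior fixed point in a well-mixed population.

The mechanism is a well-connected player who changes strategy later than the rest of its group. When the group turns to cooperation, this player is the last defector and collects a large benefit. When the group turns to defection, it is the last cooperator and collects little. If its hyperdegree gives it enough weight, the benefit of the group works against cooperation. Competition between such groups and ordinary ones produces the additional fixed points.

### C. Maximum number of interior fixed points

For bounded group size, the extremal number can be determined exactly.

**Theorem 3.** *A population with orders at most $L\ge3$ and $F\not\equiv0$ has at most*

$$
2\left\lfloor\frac{L-1}{2}\right\rfloor
$$

*interior fixed points. For every $L\ge4$, the bound is attained for some $r$ by a population with repeated pairs and $\delta_2=1$. For even $L$, orders $2$ and $L$ suffice, with any $\delta_L\ne1$. For odd $L$, orders $2$, $L-1$ and $L$ suffice, with any nonlinearities satisfying $(\delta_{L-1}-1)(\delta_L-1)<0$.*

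The bounds for $L=3,4,5,6,7,\dots$ are $2,2,4,4,6,\dots$. Five is thus the smallest group size at which structure can create a new phase.

Finally, unbounded multistability does not depend on repeating pairs.

**Theorem 4.** *There is $\varepsilon_0>0$ with the following property. Let $\delta_2=1$ and $\delta_\ell=\delta$ for all $\ell\ge3$, where $0<|\delta-1|<\varepsilon_0$. For every $n$, some population without repeated hyperedges has at least $n$ stable interior fixed points for some $r$. Its orders may depend on $n$ and $\delta$.*

## V. Discussion

We have shown that, under weak selection, the five phases of mixed-order nonlinear PGGs reflect a convexity that survives well beyond the mean-field setting. Breaking it requires a nonlinear group of at least five players whose hyperdegree ratio exceeds $\max(\delta,1/\delta)$.

This constrains the interpretation of the two interior branches reported for scale-free hypergraphs of pairs and triplets [5]. By Theorem 1, they cannot be two stable fixed points of Eq. (6). Their origin must lie outside the limit considered here, for instance in finite size, slow mixing, or payoff differences at hubs that are not small compared with $1/w$.

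Our constructions are extremal. They use designed hypergraphs and a tuned value of $r$, and we make no claim that many stable states are typical of random hypergraphs. Two quantitative questions also remain. For fixed $\ell$, the critical ratio for convexity is only bracketed: at $\ell=5$, Theorems 1 and 2 place it between $\delta+1+1/\delta$ and $\delta+2+1/\delta$. We also do not know whether forbidding repeated pairs raises the threshold.

## Appendix A: Derivation of the replicator equation

Let $K=\sum_xk_x$. Let $\mathcal L$ be the generator of the dynamics, let $\mathcal L_0$ and $P_t$ be the generator and semigroup at $w=0$, and let $p_t$ be the transition kernel of the continuous-time walk. Constants below do not depend on $N$, $w$, or the parameter $T\ge1$.

Player $x$ copies $y$ at rate $p(x,y)[1+\tanh(w(\pi_y-\pi_x)/2)]$. The symmetry of $k_xp(x,y)$ gives

$$
\mathcal LR=wD+O(w^3),\qquad D(s)=\frac1K\sum_{x,y}k_xp(x,y)(s_x-s_y)\pi_x.
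$$

Expand $D=K^{-1}\sum_{e,S}a_{e,S}\prod_{z\in S}s_z$. Here $S$ ranges over sets of nodes within distance one of $e$, and the coefficients are bounded and locally determined.

**Averaging.** Let $\xi^S_t$ be the set occupied by coalescing walks started from $S$. Voter model duality [11] states that $P_t\prod_{z\in S}s_z=\mathbb E\prod_{z\in\xi_t^S}s_z$. Coupling with walks that move independently after time $T$ gives

$$
\Big|P_{2T}\prod_{z\in S}s_z-\mathbb E\,R^{|\xi_T^S|}\Big|\le \mathbb P\big(|\xi^S_{2T}|<|\xi^S_T|\big)+\sum_{x\in S}\sum_zp_T(x,z)\,\big|(p_Ts)(z)-R\big|.
$$

Sum over $e,S$ and divide by $K$. Since $k_x/K$ is stationary for the walk, the spectral gap bounds the total of the last terms by $O(e^{-\gamma T})$.

For fixed $T$, the averaged laws of $(|\xi_T^S|,|\xi_{2T}^S|)$ converge to those on the limiting hypergraph. There, $|\xi_T^S|$ eventually equals the number of classes meeting $S$. By Eq. (5) and dominated convergence,

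$$
\lim_{T\to\infty}\limsup_{N\to\infty}\,\sup_s\big|P_{2T}D-R(1-R)F(R)\big|=0.\tag{A1}
$$

**Convergence.** We use a standard perturbed test function. Let $U=\int_0^{2T}P_tD\,dt$, so that $U=O(T)$ and $\mathcal L_0U=P_{2T}D-D$.

By duality, changing $s_x$ changes $P_tD$ by at most a constant times $K^{-1}\sum_zk_zp_t(z,x)=k_x/K$. It therefore changes $U$ by $O(T/N)$. The flip rates of $\mathcal L$ and $\mathcal L_0$ differ by $O(w)$, so

$$
\mathcal L(R+wU)=wP_{2T}D+O(Tw^2).
$$

At time $t/w$, the martingale part of $R+wU$ has variance $O\big((1+wT)^2t/(Nw)\big)$. Letting $N\to\infty$ and then $T\to\infty$, Doob's inequality, Eq. (A1), and Gronwall's lemma give Eq. (6).

For the unweighted fraction $\bar s$, put $t_1=t/w$ and consider $(P_{t_1-\tau}\bar s)(s(\tau))$ for $\tau\in[t_1-T,t_1]$. By the same estimates, this process has drift $O(w)$ and martingale variance $O(T/N)$. It starts within $O(e^{-\gamma T})$ of $R(t_1-T)$ and ends at $\bar s(t_1)$. This proves the last assertion. ∎

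## Appendix B: Bounds on the number of interior fixed points

### 1. Proof of Theorem 1

It suffices to show that each $g_e$ is convex. If $\delta=1$, it is constant. Otherwise, Eq. (7) gives, for any constant $\lambda$,

$$
g_e''=M_e[\omega\,Q''],\qquad \omega=k_x\big(\beta(m_x)-\beta(m_y)\big)-\lambda\big(\beta(m_x-1)-\beta(m_y)\big).
$$

Recall that $Q''\ge0$. Moreover, $Q''$ vanishes unless $Q$ has at least two factors. We therefore only need $\omega\ge0$ when $m_x+m_y\le\ell-2$.

For $\ell\le4$, this constraint implies $m_x\ge1\ge m_y$, and $\lambda=0$ works.

For $\ell\ge5$, let $k_-$ and $k_+$ be the smallest and largest hyperdegrees in $e$. Condition (9) allows us to choose $\lambda$ with

$$
k_+\frac{\delta\,\beta(\ell-4)}{\beta(\ell-3)}\le\lambda\le k_-\frac{\beta(\ell-2)}{\beta(\ell-3)}.\tag{B1}
$$

The ratio $\beta(d+1)/\beta(d)=\delta+1/\beta(d)$ decreases with $d$, and $\beta(0)=0$. There are two cases.

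- If $d=m_x-m_y\ge1$, then $d\le\ell-2$ and $\omega=\delta^{m_y}\big(k_x\beta(d)-\lambda\beta(d-1)\big)$. This is nonnegative by the right inequality in (B1).
- If $d=m_y-m_x\ge0$, then $d\le\ell-4$ and $\omega=\delta^{m_x-1}\big(\lambda\beta(d+1)-k_x\delta\beta(d)\big)$. This is nonnegative by the left inequality.

Thus $F$ is convex. A convex function with three zeros vanishes on an interval, which for a polynomial forces $F\equiv0$. It can also change sign from positive to negative at most once.

Finally, $\beta(\ell-2)$ exceeds both $\beta(\ell-4)$ and $\delta^2\beta(\ell-4)$. The right side of Eq. (9) therefore exceeds $\max(\delta,1/\delta)$. ∎

### 2. Upper bound in Theorem 3

For odd $L$, the bound follows from $\deg F\le L-1$.

For even $L$, differentiate Eq. (3) $L-2$ times. A term survives only if $Q$ has at least $L-2$ factors. Then $m_x+m_y\le2$, so $\beta(m_x)\ge\beta(m_y)$. Since $L-2$ is even, it follows that the affine function $F^{(L-2)}$ is nonnegative on $[0,1]$.

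If this function vanishes identically, then $\deg F\le L-3$. Otherwise it is positive on $(0,1)$, and Rolle's theorem allows $F$ at most $L-2$ zeros there. ∎

## Appendix C: Hypergraphs with many interior fixed points

### 1. Backbone and modules

We start from a *backbone* of pairs, namely regular graphs of fixed degree that have a uniform spectral gap and converge locally to a tree. Random regular graphs provide such a sequence [10].

To each backbone node $v$ we attach the same finite list of *modules*. A module is a finite set of new nodes containing exactly one hyperedge of order at least three. Its nodes are joined by pairs to one another and to $v$ or its backbone neighbors. Each new node reaches $v$ by a path of bounded length, and each pair lies on boundedly many of these paths. The Poincaré inequality of the backbone therefore extends to the whole hypergraph, and we obtain a population.

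Both constructions depend on a large integer $W$ and rely on two observations.

**Escaping walks can be discarded.** In both constructions, a walk at a backbone node moves to a uniform backbone neighbor with probability $1-O(1/W)$. Otherwise it enters a module, and its next backbone visit is within distance two.

A walk that leaves $v$ and its modules arrives at a node $v'$, uniform among at least $W$ neighbors of $v$. Compare its subsequent distance from $v$ with an integer walk that steps $+1$ with probability $1-O(1/W)$ and $-2$ otherwise. With probability $1-O(1/W)$, it stays forever in the subtree beyond $v'$ and the modules attached to that subtree. A fixed number of such walks choose distinct subtrees with probability $1-O(1/W)$.

As $W\to\infty$, we may thus compute the classes using the limiting transition probabilities, with walks killed on leaving $v$ and its modules. The limit is justified because, in both constructions, the limiting walks are killed after almost surely finitely many steps.

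**Pairs contribute only a constant.** For $\delta_2=1$, Eq. (3) shows that $g_e$ is a nonnegative constant on every pair. On backbone pairs, Eq. (8) gives $g_e=h_e$, which is positive for large $W$ by the escape estimate. We can therefore choose $r>0$ so that the pair benefits cancel $\langle h_e\rangle$ in Eq. (4). This leaves

$$
F=r\Big\langle\mathbf 1_{|e|\ge3}\,\frac{g_e}{|e|}\Big\rangle.\tag{C1}
$$

By including several copies of each module in the list, we can give the modules any positive rational weights, up to a common factor.

### 2. Modules with repeated pairs

Fix integers $j\ge0$ and $m>a\ge0$, with $\ell=m+j\ge3$. Fix also an integer $d\ge1$ and rationals $\kappa\ge1$ and $\eta\in(0,1)$.

The pairs of the module form a tree rooted at $v$, with branches numbered $0,\dots,j$. Each branch begins with a child of $v$, called its *gate*, whose only child is called its *source*.

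- In branches $1,\dots,j$, the source has one leaf child.
- In branch $0$, the source has $m-a$ leaf children. If $a>0$, it also starts a path of length $d$ whose last node has $a$ leaf children, called *heavy*.

The $\ell$ leaves form the hyperedge $e$. The pair joining a node to its parent has the following multiplicity, where height means the greatest distance to a leaf below.

| Node | Multiplicity |
|---|---|
| Heavy leaf | $\kappa W-1$ |
| Other leaf | $W-1$ |
| Inner node of height $H$, other than a gate | $W^{H+1}$ |
| Gate of branch $i$ | $\eta_i$ times that of its source |

Here $\eta_0=\eta$, $\eta_i=\eta^2$ for $i\geq1$, and $W$ runs through values making all entries integers. The backbone is $W$-regular, with multiplicity equal to the largest one in any module. Heavy leaves have hyperdegree $\kappa W$ and the other leaves have hyperdegree $W$, so $\kappa(e)\le\kappa$.

Put $u=1+(\delta-1)\rho$ and $b=m-1-a$. We claim that, coefficientwise,

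$$
\lim_{d\to\infty}\lim_{\eta\to0}\lim_{W\to\infty}\frac{2g_e}{\eta W}=A\,u^j,\qquad A=\beta(a+1)\beta(b+1)-\kappa\delta\,\beta(a)\beta(b).\tag{C2}
$$

Since the degrees of these polynomials are bounded, it suffices to prove this for each $\rho\in(0,1)$.

**The limit $W\to\infty$.** The limiting walks are dual to the following finite Markov chain. The root is resampled at rate one, cooperating with probability $\rho$. Gate $i$ copies the root at rate $\eta_i/(1+\eta_i)$ and its source at rate $1/(1+\eta_i)$. Every other node copies its parent at rate one.

Let $\kappa_x=\kappa$ for heavy leaves and $\kappa_x=1$ for the others. Award $+\kappa_x\beta(n_e)$ when leaf $x$ switches to defection and $-\kappa_x\beta(n_e)$ when it switches to cooperation, with $n_e$ evaluated before the switch. By Eq. (5), $\rho(1-\rho)\lim g_e/W$ is the stationary rate of reward.

**The limit $\eta\to0$.** Call it an *import* when a gate copies the root. Imports form a Poisson process of rate $\eta+O(\eta^2)$, and all but a fraction $O(\eta)$ occur in branch $0$. Without imports, each branch reaches consensus in bounded expected time. The expected number of switches between consecutive imports is thus bounded, uniformly in $\eta$ and in the starting state.

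The state just before an import has the stationary law. With probability $1-O(\eta)$, the dual walks of each branch merge before leaving it, and walks started in different branches or at the root never meet. Up to this error, each branch is in consensus, and the branches and the root cooperate independently with probability $\rho$.

Suppose that an import changes the gate of branch $0$. With probability $1/2+O(\eta)$, the gate reverts and no leaf switches. Otherwise the source adopts the new strategy, and a wave follows in which each leaf of the branch switches exactly once. Another import interrupts this with probability $O(\eta)$. Waves in each direction therefore occur at rate $\frac12\eta\rho(1-\rho)+O(\eta^2)$.

Let $\kappa_i$ be the weight of the $i$th leaf to switch. The order of switching has the same law in both directions. If $n'$ of the other $j$ leaves cooperate, the rewards of the two kinds of wave add up to

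$$
\sum_{i=1}^m\kappa_i\big(\beta(n'+m-i+1)-\beta(n'+i-1)\big)=\delta^{n'}\sum_{i=1}^m\kappa_i\big(\beta(m-i+1)-\beta(i-1)\big).
$$

The factor $\delta^{n'}$ is independent of the order and has mean $u^j$.

**The limit $d\to\infty$.** A heavy leaf switches after $d+1$ exponential delays, and any other leaf after one. The heavy leaves thus switch last with probability tending to one.

With all weights equal to one, the last sum equals $\beta(m)$. Its final $a$ terms add up to

$$
-\sum_{t=1}^a\big(\beta(b+t)-\beta(t)\big)=-\delta\,\beta(a)\beta(b).
$$

The weighted sum is therefore $\beta(m)-(\kappa-1)\delta\beta(a)\beta(b)$. Since $\beta(a+b+1)+\delta\beta(a)\beta(b)=\beta(a+1)\beta(b+1)$, this equals $A$, which proves Eq. (C2).

### 3. Proof of Theorem 2 and attainment in Theorem 3

By Eqs. (C1) and (C2), every nonnegative combination of the polynomials $Au^j$ is a limit of positive multiples of $F$. Modules without heavy leaves have $A=\beta(m)>0$ and provide $+u^j$ for $0\le j\le\ell-1$.

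For Theorem 2, decrease $\kappa$ if necessary to a rational number still satisfying Eq. (10). For $j\le q$ we have $m=\ell-j\ge2a+1$, so $b\ge a$. Then $\beta(b+1)/\beta(b)\le\beta(a+1)/\beta(a)$, and Eq. (10) gives $A<0$. Both $u^j$ and $-u^j$ are thus available for every $j\le q$. As $\delta\ne1$, their nonnegative combinations include every polynomial of degree at most $q$. ∎

For Theorem 3, take $\ell=L$. Modules with $a=1$ and large $\kappa$ provide $-u^j$ for $j\le L-3$.

If $L$ is even, we also use $+u^{L-2}$. We can then approximate any monic polynomial in $u$ of degree $L-2$, including one with $L-2$ simple zeros in $0<\rho<1$.

If $L$ is odd, a module of order $L-1$ with $m=1$ provides $[1+(\delta_{L-1}-1)\rho]^{L-2}$. Written in powers of $u$, it has leading coefficient

$$
\left(\frac{\delta_{L-1}-1}{\delta_L-1}\right)^{L-2}<0.
$$

Hence $-u^{L-2}$ is available too. We can approximate any monic polynomial in $u$ of degree $L-1$, and so obtain $L-1$ simple interior zeros. ∎

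### 4. Proof of Theorem 4

Let $W$ be even. Take a $W^3$-regular backbone without repeated pairs, and fix a $W$-regular spanning subgraph, which exists by Petersen's 2-factor theorem. The hyperedge $e$ of a module at $v$ now consists of:

- a hub $x$, joined to $v$ by $W^2$ paths of length two through new midpoints;
- $m$ *followers*, each joined to $v$ by one pair;
- $j\ge m+2$ *free* nodes, each joined to the $W$ neighbors of $v$ in the spanning subgraph.

No hyperedge is repeated. We only use $m=0$ and $m=22$.

As $W\to\infty$, the hub dominates Eq. (3), and

$$
\frac{g_e}{W^2}\to\phi_{m,j}=\mathbb E\big[\mathbf 1_{x\not\sim y}\big(\beta(m_x)-\beta(m_y)\big)Q\big],
$$

where $y$ is a midpoint. In this limit, a walk moves from $x$ to a previously unvisited midpoint, and from a midpoint to $x$ or $v$ with equal probability. From a follower, it moves to $v$ with probability $1/2$ and otherwise to a uniform other member of $e$. Walks are killed on leaving $v$ or a free node.

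Only walks started at followers can jump to free nodes, and each does so at most once. At least $j-m$ free nodes therefore form singleton classes, and

$$
\phi_{m,j}=u^{j-m}\psi_{m,j}.
$$

The remaining factor involves at most $2m+1$ members. Thus $\psi_{m,j}$ has degree and coefficients bounded independently of $j$, and

$$
\psi_{m,j}(1/2)=\mathbb E[m_x-m_y]+O(|\delta-1|)\tag{C3}
$$

uniformly in $j$, where $m_x=m_y$ if $x\sim y$. For $m=0$, $\psi_{0,j}=\mathbb P(x\not\sim y)$ is a positive constant.

**A negative module.** Let $z$ be a follower. Walks from $x$ and $y$ never meet walks from free nodes, so

$$
\mathbb E[m_x-m_y]\le1+m\big(\mathbb P(x\sim z)-\mathbb P(y\sim z)\big).
$$

As $j\to\infty$, a step from a follower within $e$ lands on a free node with probability tending to one. Conditioning on the first jump, the limiting meeting probabilities satisfy

$$
C_{zv}=\tfrac14,\qquad C_{xv}=\tfrac12C_{yv},\qquad C_{yv}=\tfrac14(1+C_{xv}),
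$$

$$
C_{xz}=\tfrac12C_{yz}+\tfrac14C_{xv},\qquad C_{yz}=\tfrac14(C_{xz}+C_{zv}+C_{yv}).
$$

Hence $C_{yv}=2/7$, $C_{xv}=1/7$, $C_{yz}=32/196$ and $C_{xz}=23/196$. For $m=22$, the upper bound tends to $1-198/196<0$. By Eq. (C3), there is $\varepsilon_0>0$ such that, for $|\delta-1|<\varepsilon_0$, the value $\psi_{22,j}(1/2)$ stays below a negative constant for all large $j$.

**Prescribing derivatives.** Put $q=2n$. Consider any nonzero functional $\Lambda f=\sum_{i\le i_0}\lambda_if^{(i)}(1/2)$, with $i_0\le q$ and $\lambda_{i_0}\ne0$. With $u_0=(1+\delta)/2$, the Leibniz rule gives

$$
\Lambda\phi_{m,j}=u_0^{\,j-m}j^{\,i_0}\Big[\lambda_{i_0}\Big(\frac{\delta-1}{u_0}\Big)^{i_0}\psi_{m,j}(1/2)+O(1/j)\Big].
$$

For large $j$, this has opposite signs for $m=0$ and $m=22$. The convex cone generated by the degree-$q$ Taylor polynomials of the $\phi_{m,j}$ at $1/2$ thus lies in no closed half-space, and so is the whole space. In particular, each of $\pm(\rho-1/2)^i$, $i\le q$, agrees to order $q$ with a finite nonnegative combination of the $\phi_{m,j}$.

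Combining these, we obtain nonnegative combinations

$$
\Phi_t(\rho)=\prod_{i=1}^q\big(\rho-\tfrac12-it\big)+O\big(|\rho-\tfrac12|^{q+1}\big),
$$

whose degrees and coefficients are bounded for $0<t\le1$. As $t\to0$, the polynomial $t^{-q}\Phi_t(\frac12+t\zeta)$ converges coefficientwise to $\prod_{i=1}^q(\zeta-i)$.

For small $t$, $\Phi_t$ therefore has $2n$ simple interior zeros with alternating slopes. They persist when we approximate the weights by rationals and then take $W$ large in Eq. (C1). The $n$ zeros with negative slope are stable. ∎
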